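# Adaptation to Smoothness and Its Exact Limit in Bayesian Spatio-Temporal Regression Using Kernel Convolution of Order Based Dependent Dirichlet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Das and Bhattacharya (2014) proposed kernel convolutions of the order based dependent Dirichlet process as priors for spatial and spatio-temporal surfaces. These surfaces jump wherever two latent points exchange ranks. We ask what the jumps cost when the true surface is smooth.

We answer this question for kernels that are polynomials of degree $r$ in the $d$ coordinates. Under suitable hyperpriors, the posterior contracts at the rate $(\log n/n)^{\beta/(2\beta+d)}$, which is minimax up to the logarithm, for every Sobolev smoothness $0<\beta\le 2d(r+1)$. Further smoothness does not help. For every smoother truth, other than a polynomial of degree at most $r$, the rate is exactly $(\log n/n)^{(2r+2)/(4r+5)}$ in every dimension. Thus the process with constant atoms, whose truncations are step functions, exploits four derivatives in the plane and six in space-time, and no more. For the bounded kernel of Das and Bhattacharya we obtain the exact rate $(\log n/n)^{2/5}$ on an infinite-dimensional class of smooth truths.

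The reason is that $N$ latent points create about $N^2$ jumps. We show that essentially all of them can be used for approximation.

## 1 Introduction

A prior for a spatial or spatio-temporal surface is usually judged by its covariance function and by the regularity of its realizations. For Gaussian priors these features largely decide how fast the posterior approaches the true surface. For priors built from random weights they can be a poor guide.

Griffin and Steel (2006) (henceforth, GS) introduced the order based dependent Dirichlet process (ODDP). It attaches stick-breaking variables and atoms to the points of a Poisson process, and at each location it breaks the stick in order of distance. Das and Bhattacharya (2014) (henceforth, DB) integrated a kernel against the ODDP to obtain a nonstationary, nonseparable regression surface. They showed that this surface is discontinuous where the ordering changes, and argued that this suits irregular phenomena. They also suggested the construction as a general prior for function estimation.

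This leaves a basic question open. *How much smoothness can such a prior learn?* A piecewise polynomial of degree $r$ on a grid exploits $r+1$ derivatives, so one might expect the ODDP with constant atoms to stop at Lipschitz functions.

We show that the limit is $2d(r+1)$ derivatives. Up to that limit the posterior adapts at the minimax rate, apart from a logarithm. From that limit onwards we give matching upper and lower bounds, logarithm included, for each individual truth.

The explanation is specific to ordering by distance. In a regression tree, each cut has to be paid for with a parameter. In the ODDP the discontinuities lie on the perpendicular bisectors of all *pairs* of latent points, so their number is quadratic in the number of parameters. These bisectors cannot be positioned independently. However, a coarse row of points facing a fine row makes their midpoints interleave like the marks of a vernier scale. This turns out to be enough to attain the bound that counting alone would allow.

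The article is arranged as follows. Section 2 reviews related results and Section 3 specifies the model. In Section 4 we determine how well $N$ latent points can approximate a smooth surface. Section 5 controls the truncation of the infinite series. Posterior rates are given in Section 6, and Section 7 concludes. All proofs are in the supplement, whose sections carry the prefix "S-".

## 2 Overview of related results

### 2.1 Posterior asymptotics

Support and continuity properties of dependent Dirichlet processes are studied by Barrientos et al. (2012) and Iturriaga et al. (2024). Adaptive rates are known for several models whose weights vary smoothly with the covariate; see Norets and Pati (2017) and Xie and Xu (2020). We know of no contraction rate for the ODDP.

Among discontinuous priors, Bayesian trees and forests attain near-minimax rates for Hölder exponents at most one (Ročková and van der Pas, 2020; Jeong and Ročková, 2023). Linero and Yang (2018) reach higher smoothness by removing the jumps.

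The closest idea to ours is that averaging shifted step functions has a smoothing effect (Scott, 1985; Arlot and Genuer, 2014). Randrianarisoa (2022) built on it a piecewise constant prior for univariate densities that adapts to every smoothness. His shifts are deterministic, and their number grows with the sample size. In the ODDP the shifts must themselves be produced by latent points, at a cost in prior mass. This is why a finite limit appears.

Our posterior upper bound uses the testing method of Ghosal et al. (2000), and our lower bound uses the prior mass method of Castillo (2008). Heo and Jeong (2026) prove a posterior lower bound for axis-aligned forests by combining, as we do, an approximation lower bound with control of the model size.

### 2.2 Approximation by ridge functions

Sums of $N$ terms $a_i(u_i\cdot x-b_i)_+^r$ approximate functions of Sobolev smoothness $\beta$ at the rate $N^{-\beta/d}$ for $\beta\le r+(d+1)/2$ (Petrushev, 1998; Mao et al., 2024). For very smooth functions they reach $N^{-(r+1)}$ (Siegel and Xu, 2022), which is the fastest order possible for them. With the same order of parameters, order based weights reach $N^{-2(r+1)}$.

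Our construction borrows three devices. The decomposition into ridge functions by cubature on the sphere is a Fourier version of Petrushev's. The use of independent, unbiased discretizations is in the spirit of Maurey and of Makovoz (1996). The discrete spline in Lemma 10 is the iterated shift average used by Randrianarisoa (2022).

## 3 Kernel convolution of ODDP

### 3.1 The process and its finite versions

Let $B_D$ be the closed ball of radius $D$ about the origin of $\mathbb R^d$. Let $W\subseteq B_1$ be compact and convex, with nonempty interior. Let $\Phi=\{z_i\}$ be a Poisson process on $\mathbb R^d$ with intensity $\lambda$. Its points carry independent marks $V_i\sim Beta(1,\alpha)$ and $\theta_i\sim G_0$, where $\theta_i\in\mathbb R^q$.

We consider both choices of the relevant region $U(x)$ made by DB, and all our results hold for both. In the *spatial case*, $U(x)=\mathbb R^d$. In the *spatio-temporal case*, $d\ge2$, the last coordinate $t(x)=e_d\cdot x$ is time, and $U(x)=\{z:t(z)\le t(x)\}$. The process is

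$$
f(x)=\sum_i p_i(x)K(x,\theta_i),\qquad
p_i(x)=\mathbf 1\{z_i\in U(x)\}\,V_i\prod_{\substack{j:\ z_j\in U(x)\\ \|z_j-x\|<\|z_i-x\|}}(1-V_j). \tag{3.1}
$$

Ties occur on a Lebesgue null set, which we ignore. The weights have a useful interpretation. If each $z_i$ is retained independently with probability $V_i$, then $p_i(x)$ is the probability that $z_i$ is the nearest retained point in $U(x)$.

A *configuration* is a finite collection $\{(z_i,v_i,\theta_i)\}$ with distinct points $z_i$ and with $v_i\in[0,1]$. Its *field* $F$ is given by (3.1), with $v_i$ in place of $V_i$.

### 3.2 Choice of kernel and prior distributions

We observe $y_i=f_0(x_i)+\epsilon_i$ for $i=1,\dots,n$. The $x_i$ are iid, with a density bounded away from zero and infinity on $W$. The errors are iid $N(0,\sigma_0^2)$ and independent of the design. The model replaces $(f_0,\sigma_0)$ by $(f,\sigma)$. We write $\Pi$ for the prior and $\Pi_n$ for the posterior, and we assume the following throughout.

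- **(A1)** $K$ is continuous on $W\times\mathbb R^q$, and $|K(x,\theta)-K(x,\tilde\theta)|\le C\|\theta-\tilde\theta\|$.
- **(A2)** $G_0=N_q(0,\tau^2\Sigma_0)$, with $\Sigma_0$ positive definite. Either $\tau^\gamma$ has a gamma prior for some $\gamma>0$, or $\tau>0$ is fixed, in which case we put $\gamma=\infty$.
- **(A3)** $(\alpha,\lambda)$ is independent of $\tau$ and has a prior, possibly degenerate, on a bounded rectangle $(0,\bar\alpha]\times(0,\bar\lambda]$. If $d\ge3$, then for some $\alpha_1>0$ and all small $s>0$,
$$\Pi(\alpha\ge\alpha_1,\ s/2\le\lambda\le s)\ge\exp(-C\log^2s).$$
- **(A4)** Either $\sigma=\sigma_0$ is known, or $\sigma$ has an independent prior with a continuous positive density on a compact interval of $(0,\infty)$ containing $\sigma_0$.

The inverted beta and log-normal priors that DB use for $\alpha$ and $\lambda$ satisfy (A3) once they are restricted to any such rectangle.

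Our main example is the *polynomial kernel*

$$K_r(x,\theta)=\theta\cdot\phi(x),$$

where $\phi(x)$ lists the monomials of degree at most $r$. For $r=0$, $f(x)$ is simply the mean of the ODDP at $x$. Condition (A1) also covers the kernel of DB,

$$
K((s,t),\theta)=\exp\{-\tfrac12(s-\theta)^T\Sigma(s)(s-\theta)-\delta(t)|t-t_0|\}, \tag{3.2}
$$

when $t_0$ is fixed and $\Sigma(\cdot)$, $\delta(\cdot)$ are fixed $C^1$ functions, positive definite and positive respectively.

We write $\|\cdot\|_2$ for the norm of $L^2(W)$, and $H^\beta$ for the $L^2$-Sobolev space on $\mathbb R^d$. Posterior distances are measured by

$$\rho(f,g)=\big\|\min(|f-g|,1)\big\|_2,$$

which is equivalent to $\|f-g\|_2$ on uniformly bounded classes. The letters $c$ and $C$ denote positive constants that may change from line to line. Finally, put

$$\bar\beta=2d(r+1),\qquad \beta_*=r+\frac{3d-1}{2}<\bar\beta .$$

## 4 Approximation properties of the model

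The idea is easiest to see for $d=1$ and $r=0$. Place points with atom $0$ to the left of the window and points with atom $1$ to its right. Retain the outermost point on each side surely. Let $X_-$ and $X_+$ be the nearest retained points on the two sides. Then

$$F(x)=P\{(X_-+X_+)/2<x\}.$$

The variables $X_\pm$ are independent, and a suitable choice of the $v_i$ gives them arbitrary finitely supported laws. Let $X_-/2$ live on a grid of spacing $1/N$, and let $X_+/2$ be uniform on $N$ points of spacing $1/N^2$. Then $F$ follows a piecewise linear interpolant in steps of width $1/N^2$. So $O(N)$ points approximate a $C^2$ distribution function with error $O(N^{-2})$.

In higher dimensions we combine such constructions over many directions and scales. The next definition records the properties needed later for prior mass.

**Definition 1.** Fix a constant $C_0$. A configuration is *$N$-regular* if it has at most $N$ points and satisfies the following:

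1. $\|z_i\|\le C_0(N^{1-1/d}+\log N)$ for all $i$, and $\|z_i-z_j\|\ge N^{-4}$ for $i\ne j$.
2. In the spatio-temporal case, $t(z_i)\le-2$ for all $i$.
3. $v_i=1$ for some $i$.

The following theorem, proved in Section S-1, is the main step of the paper.

**Theorem 2.** *Let $K=K_r$, $0<\beta\le\bar\beta$ and $g\in H^\beta$. For all large $N$ there is an $N$-regular configuration whose field $F$ and atoms satisfy*

$$
\|g-F\|_2\le C\|g\|_{H^\beta}N^{-\beta/d},\qquad \max_i\|\theta_i\|\le C\|g\|_{H^\beta}\,a_N .
$$

*Here $a_N=1$ if $\beta>\beta_*$, and $a_N=N^{(\beta_*-\beta)/d}\log^2N$ otherwise. The constants depend only on $d$, $r$ and $\beta$.*

For the converse we need a condition saying that the kernel alone cannot follow the truth.

- **(B$_r$)** There are a unit vector $e$ and an open cube $Q\subset W$, with an edge parallel to $e$, on which $f_0$ and all $K(\cdot,\theta)$ are $C^{r+1}$ and
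$$\inf_{x\in Q}|\partial_e^{r+1}f_0(x)|>\sup_{x\in Q,\ \theta}|\partial_e^{r+1}K(x,\theta)|.$$

For $K=K_r$ the right side is zero. Hence (B$_r$) holds for every $f_0\in C^{r+1}$ that is not a polynomial of degree at most $r$ on $W$.

**Theorem 3.** *Under (B$_r$) there is $c>0$ such that $\rho(f_0,F)\ge cN^{-2(r+1)}$ for the field $F$ of every configuration with at most $N$ points.*

The proof is in Section S-2. At $\beta=\bar\beta$, Theorems 2 and 3 match.

**Remark 4.** The proof of Theorem 3 only counts the pieces into which a line is cut. It therefore gives the larger lower bound $cN^{-(r+1)}$ for piecewise polynomials of degree $r$ on $N$ Voronoi cells, for sums of trees with $N$ such leaves in total, and for $N$ ridge splines. In particular, using the whole ordering is essential. The nearest latent point alone cannot give the rate of Theorem 2 for $\beta>d(r+1)$.

## 5 Truncation of the infinite series

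DB bound the effect of truncation on the prior predictive density at finitely many sites, following Ishwaran and James (2001). We need to control the whole surface, with a failure probability that is superexponentially small in the number of points.

Let $\mathcal F_N$ be the set of fields of configurations with at most $N$ points and with $\max_i\|\theta_i\|\le N^{C_1}$. Here $C_1$ is a sufficiently large constant depending on $\gamma$.

**Theorem 5.** *For all large $N$,*

$$
\Pi\big(\rho(f,\mathcal F_N)>e^{-N^{1/3}}\big)\le e^{-cN\log N}. \tag{5.1}
$$

*For every $s>0$, the set $\mathcal F_N$ can be covered by $\exp(C_sN\log N)$ sets of $\rho$-diameter at most $N^{-s}$.*

See Section S-3 for the proof.

## 6 Asymptotics of the posterior

### 6.1 Prior mass near a smooth surface

**Theorem 6.** *(a) Let $K=K_r$ and $f_0\in H^\beta$, where $\max(0,\beta_*-d/\gamma)<\beta\le\bar\beta$. For all small $\varepsilon$,*

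$$
\Pi(\|f-f_0\|_2\le\varepsilon)\ge\exp\{-C\varepsilon^{-d/\beta}\log(1/\varepsilon)\}. \tag{6.1}
$$

*(b) For any kernel and truth satisfying (B$_r$), and all small $\varepsilon$,*

$$
\Pi(\rho(f,f_0)\le\varepsilon)\le\exp\{-c\,\varepsilon^{-1/(2r+2)}\log(1/\varepsilon)\}. \tag{6.2}
$$

This is proved in Section S-4. Since $d/\bar\beta=1/(2r+2)$, the two exponents have the same order when $\beta=\bar\beta$.

### 6.2 Polynomial kernels

We can now state our main result. Limits are in probability under $(f_0,\sigma_0)$, and $M_n$ is any sequence tending to infinity.

**Theorem 7.** *Let $K=K_r$.*

*(a) If $f_0\in H^\beta$ with $\max(0,\beta_*-d/\gamma)<\beta\le2d(r+1)$, then*

$$
\Pi_n\Big(\rho(f,f_0)>M_n(\log n/n)^{\beta/(2\beta+d)}\Big)\to0 .
$$

*(b) Suppose $f_0\in H^{2d(r+1)}$ is not a polynomial of degree at most $r$ on $W$. Put $\varepsilon_n=(\log n/n)^{(2r+2)/(4r+5)}$. Then, for every $\gamma\in(0,\infty]$,*

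$$
\Pi_n\big(\varepsilon_n/M_n\le\rho(f,f_0)\le M_n\varepsilon_n\big)\to1 .
$$

The proof is in Section S-5. The prior depends on neither $\beta$ nor $n$. If $\gamma\le d/\beta_*$, part (a) covers the entire range $0<\beta\le2d(r+1)$. For $r=0$, any $\gamma\le2/3$ does this in every dimension.

The minimax rate for smoothness $\beta$ is $n^{-\beta/(2\beta+d)}$ (Stone, 1982). So the posterior is optimal up to a logarithm until $\beta=2d(r+1)$, and is polynomially suboptimal for every larger $\beta$. Part (b) applies even to analytic truths. The first cases are as follows.

| Kernel | Largest $\beta$, plane | Largest $\beta$, plane and time | Limiting rate |
|---|---|---|---|
| constant | 4 | 6 | $(\log n/n)^{2/5}$ |
| linear | 8 | 12 | $(\log n/n)^{4/9}$ |
| quadratic | 12 | 18 | $(\log n/n)^{6/13}$ |

### 6.3 Bounded kernels

A bounded kernel confines $f$ to a bounded range, so some restriction on $f_0$ is unavoidable. Fix two atoms $\theta^+$ and $\theta^-$, and put

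$$
\bar K=\tfrac12\{K(\cdot,\theta^+)+K(\cdot,\theta^-)\},\qquad
\tilde K=\tfrac12\{K(\cdot,\theta^+)-K(\cdot,\theta^-)\}.
$$

**Theorem 8.** *Let $K$ satisfy (A1), and let $(3d-1)/2<\beta\le2d$. There is $c_0=c_0(d,\beta)>0$ with the following property. Suppose*

$$f_0(x)=\bar K(x)+\tilde K(x)\{\psi(e_1\cdot x)+g(x)\},$$

*where $\|g\|_{H^\beta}\le c_0$, and $\psi$ is a nondecreasing $C^2$ function with values in $[0,c_0]$. Then the conclusion of Theorem 7(a) holds. If also $\beta=2d$ and (B$_0$) holds, then the conclusion of Theorem 7(b) holds with $\varepsilon_n=(\log n/n)^{2/5}$.*

See Section S-6 for the proof. For the kernel (3.2), the gradient in $x$ is bounded uniformly in $\theta$ away from $t=t_0$. Take $\psi$ sufficiently steep at an interior point where $\tilde K\neq0$ and $t\ne t_0$. Then (B$_0$) holds for every $g$ with $\|g\|_{H^{2d}}\le c_0$, and all these truths are learnt at exactly the rate $(\log n/n)^{2/5}$.

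## 7 Summary and conclusion

We have determined how much smoothness a polynomial kernel convolution of the ODDP can exploit. The kernel contributes a factor $r+1$. The ordering multiplies this by $2d$, because it supplies quadratically many discontinuities for a linear number of parameters.

Some questions remain open:

- For the kernel (3.2) we treat only the truths of Theorem 8, with the kernel's own parameters held fixed. We do not know the rate for general smooth truths within its range.
- Our proofs use upper bounds on $\alpha$ and $\lambda$, so they do not cover the unrestricted hyperpriors of DB.
- The lower bounds concern posterior draws. They do not exclude a faster rate for the posterior mean.

# Supplementary Material

## S-1 Proof of Theorem 2

We decompose $g$ into ridge functions, discretize each of them by a vernier construction, and then realize the sum as a field. In this section, $\|\cdot\|$ applied to a function is the $L^2$ norm on the whole space. For a unit vector $u$, put $\kappa(u)=\{1-(u\cdot e_d)^2\}^{1/2}$.

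### S-1.1 Decomposition into ridge functions

**Lemma 9.** *There are unit vectors $u_{jk}$, for $j\ge0$ and $1\le k\le M_j\le C2^{j(d-1)}$, with $\kappa(u_{jk})\ge c/M_j$ when $d\ge2$, such that the following holds. For $0<\beta\le\bar\beta$ and $g\in H^\beta$, there are real $\psi_{jk}\in L^2(\mathbb R)$, with Fourier transforms supported in $[-2^j,2^j]$, such that*

$$
\sum_j4^{j\beta}\sum_k\|\psi_{jk}\|^2\le C\|g\|^2_{H^\beta}, \tag{S.1}
$$

*and, for every $J$,*

$$
\Big\|g-\sum_{j\le J}\sum_k\psi_{jk}(u_{jk}\cdot x)\Big\|_{L^2(B_1)}\le C2^{-J\beta}\|g\|_{H^\beta}. \tag{S.2}
$$

*Proof.* Let $du$ be the uniform probability on the unit sphere. For $d\ge2$, Bondarenko et al. (2013) prove that, whenever $M\ge C_dL^{d-1}$, there are $M$ points on the sphere whose average integrates every polynomial of degree at most $L$ exactly. We may assume $C_d\ge1$. Take such points $u_{jk}$ for $L=\Lambda2^j$ and $M_j=\lceil C_dL^{d-1}\rceil$, where $\Lambda$ is a large integer fixed below. For $d=1$, take the two points $\pm1$.

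Rotations preserve exactness. For $d\ge2$, a uniformly random rotation gives any one node $\kappa<\eta$ with probability at most $C\eta$. By a union bound we may therefore arrange that $\kappa(u_{jk})\ge c/M_j$.

Let $\mathrm{err}_j$ denote the integral over the sphere minus the average over the $u_{jk}$. Let $u^a$ be a monomial of degree at most $\bar\beta$, and let $\|w\|\le4\cdot2^j$. The Taylor remainder of $e^{iw\cdot u}$ after degree $m-1$ is at most $(e\|w\|/m)^m$. Taking $m=\Lambda2^j-\bar\beta+1$ gives, for large $\Lambda$,

$$
|\mathrm{err}_j(u^ae^{iw\cdot u})|\le2e^{-\Lambda2^j}. \tag{S.3}
$$

Let $h\in L^2$ be real and supported in $B_2$. Put $I_0=[-1,1]$ and $I_j=\{y:2^{j-1}<|y|\le2^j\}$ for $j\ge1$. Let $h_j$ be the part of $h$ whose frequencies have norm in $I_j$. In polar coordinates,

$$
h_j(x)=\int\psi_{j,u}(u\cdot x)\,du,\qquad
\psi_{j,u}(t)=c_d\int_{I_j}\hat h(yu)e^{iyt}|y|^{d-1}dy,
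$$

and $\psi_{j,u}$ is real. Set $\psi_{jk}=\psi_{j,u_{jk}}/M_j$ and $T_jh(x)=\sum_k\psi_{jk}(u_{jk}\cdot x)$.

We have $\hat h(yu)e^{iyu\cdot x}=\int h(x')e^{iyu\cdot(x-x')}dx'$, and $\|x-x'\|\le4$ for $x,x'\in B_2$. So (S.3) yields

$$
\|h_j-T_jh\|_{C^{\bar\beta}(B_2)}\le C2^{j(d+\bar\beta)}e^{-\Lambda2^j}\|h\|, \tag{S.4}
$$

with $C$ independent of $\Lambda$. Next apply (S.3) to $|\hat h(yu)|^2=\iint h(x)h(x')e^{-iyu\cdot(x-x')}dx\,dx'$. Plancherel's identity and $M_j\ge2^{j(d-1)}$ give

$$
\sum_k\|\psi_{jk}\|^2=\frac C{M_j^2}\sum_k\int_{I_j}|\hat h(yu_{jk})|^2|y|^{2d-2}dy
\le C\big(\|h_j\|^2+2^{jd}e^{-\Lambda2^j}\|h\|^2\big). \tag{S.5}
$$

Let $\chi$ be smooth, supported in $B_2$, and equal to one on $B_1$. Define $\mathcal Eh=\chi\sum_j(h_j-T_jh)$. By (S.4) we can fix $\Lambda$ so that $\|\mathcal Eh\|_{H^{\bar\beta}}\le\|h\|/2$ for all such $h$.

Now take $h=\sum_{m\ge0}\mathcal E^m(\chi g)$. Then $\|h\|_{H^\beta}\le C\|g\|_{H^\beta}$, so (S.5) gives (S.1). Also $h-\mathcal Eh=\chi g$, so on $B_1$,

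$$
g-\sum_{j\le J}T_jh=\sum_{j>J}h_j-\sum_{j>J}(h_j-T_jh).
$$

Together with (S.4), this gives (S.2). ∎

### S-1.2 The vernier construction

A *ramp* is a function $R(t)=P(T+S<t)$, where $T$ and $S$ are independent and take finitely many values in $[-2,2]$. Its *size* is the number of values of $T$ plus the number of values of $S$. Its *spacing* is the least gap between two values of $T$ or between two values of $S$.

**Lemma 10.** *Let $\omega\ge1$ and $0<\eta\le1$. Let $\psi\in L^2(\mathbb R)$ be real, with Fourier transform supported in $[-\omega,\omega]$. There is a random function $\Psi$ such that*

$$E\Psi=\psi,\qquad\|\Psi-\psi\|\le C\eta^{r+1}\|\psi\|.$$

*Almost everywhere on $[-1,1]$, it has the form $\Psi=P_0+\sum_lP_lR_l$, with at most $(r+1)(r+2)$ terms in the sum. The $P_l$, including $P_0$, are polynomials of degree at most $r$ with coefficients bounded by $C\omega^{r+1}\|\psi\|$. The $R_l$ are ramps with spacing at least $c\eta/\omega$ and size at most*

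$$C\{\omega\eta^{-1/3}+(\omega/\eta)^{1/2}\}.$$

*Proof.* Put

$$
p=2(r+1),\quad \ell=\max\{\eta^{-1/3},(\eta\omega)^{-1/2}\},\quad
m=\Big\lceil\frac1{\eta\ell}\Big\rceil,\quad \delta=\frac1{p\omega\ell}.
$$

Let $\nu$ be the law of a sum of $p$ independent variables, each uniform on $\{0,\delta/m,\dots,(m-1)\delta/m\}$. It has at most $pm$ atoms, all in $[0,1]$, and

$$
|\hat\nu(y)|=\left|\frac{\sin(y\delta/2)}{m\sin(y\delta/(2m))}\right|^p.
$$

Since $\omega\delta\le1/2$, we have $|\hat\nu|\ge c$ on $[-\omega,\omega]$. Define a real function $w$ by $\hat w(y)=(iy)^{r+1}\hat\psi(y)/\hat\nu(y)$ on this interval, and $\hat w=0$ elsewhere. Then $\|w\|\le C\omega^{r+1}\|\psi\|$ and $\|w'\|\le\omega\|w\|$.

Let $\xi$ be uniform on $[0,1]$, and put $t_i=(i+\xi)\delta$ for $i\in\mathbb Z$. Let $\mu$ be the signed measure with mass $\delta w(t_i)$ at $t_i$. By Poisson summation,

$$\hat\mu(y)=\sum_{k\in\mathbb Z}e^{-2\pi ik\xi}\,\hat w(y-2\pi k/\delta),$$

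and the summands have disjoint supports. Define $\Psi$ by $\hat\Psi(y)=(iy)^{-(r+1)}\hat\nu(y)\hat\mu(y)$. The term $k=0$ equals $\hat\psi$, and the other terms have mean zero.

On the support of a term with $k\ne0$, we have $|y|\ge\pi|k|/\delta$ and $|\sin(y\delta/2)|\le1/\ell$. If $m$ does not divide $k$, then $y\delta/(2m)$ is at distance at least $(\pi-1/4)/m$ from $\pi\mathbb Z$. In that case $m|\sin(y\delta/(2m))|\ge1$, and so $|\hat\nu(y)|\le\ell^{-p}$. If $m$ divides $k$, we use $|\hat\nu|\le1$. Summing over $k\neq0$,

$$
\|\Psi-\psi\|^2\le C\|w\|^2\delta^{2(r+1)}\big(\ell^{-2p}+m^{-2(r+1)}\big)
\le C\|\psi\|^2\big\{\ell^{-6(r+1)}+(\ell m)^{-2(r+1)}\big\}.
$$

This is at most $C\eta^{2(r+1)}\|\psi\|^2$, since $\ell^{-3}\le\eta$ and $(\ell m)^{-1}\le\eta$.

As distributions, $\Psi^{(r+1)}=\mu*\nu$. Hence, on $(-1,1)$,

$$
\Psi(t)=P_0(t)+\frac1{r!}\sum_{t_i\in[-2,1]}\sum_s\delta w(t_i)\,\nu\{s\}\,(t-t_i-s)^r\,\mathbf 1\{t_i+s<t\}, \tag{S.6}
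$$

where $P_0$ has degree at most $r$. Moreover,

$$\sum_{t_i\in[-2,1]}\delta|w(t_i)|\le\int_{-2}^2(|w|+\delta|w'|)\le C\|w\|.$$

It follows that $\|P_0\|_{L^2[-1,1]}\le\|\Psi\|+C\|w\|\le C\omega^{r+1}\|\psi\|$, which bounds the coefficients of $P_0$.

Expand $(t-t_i-s)^r$ into the terms $t^{r-a-b}t_i^as^b$. For each pair $(a,b)$, split the sequence $\delta w(t_i)t_i^a$ into its positive and negative parts. Normalize each part, and also the nonnegative sequence $\nu\{s\}s^b$, to a probability vector, discarding any sequence that vanishes. This writes the double sum in (S.6) as at most $(r+1)(r+2)$ monomials times ramps, with the stated coefficient bound.

Each ramp has size at most $3/\delta+1+pm$, which is at most $C\{\omega\eta^{-1/3}+(\omega/\eta)^{1/2}\}$. Its spacing is at least $\delta/m\ge c\eta/\omega$, because $\ell m\le\ell+1/\eta\le2/\eta$. ∎

### S-1.3 Placing the latent points

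**Lemma 11.** *Let $K=K_r$ and*

$$S(x)=K(x,c_0)+\sum_{l=1}^LK(x,c_l)R_l(u_l\cdot x),$$

*where $c_l\ne0$ for $l\ge1$ and the $u_l$ are unit vectors. Suppose the ramps have total size $m$ and spacing at least $\Delta$, where $\Delta\le1$. In the spatio-temporal case suppose $\kappa(u_l)\ge\kappa_0>0$, and in the spatial case put $\kappa_0=1$. Let $A>0$ satisfy*

$$A\ge16\Big(\sum_{l=0}^L\|c_l\|^{1/2}\Big)^2.$$

*Then $S$ equals, almost everywhere on $B_1$, the field of a configuration with at most $m+2$ points and atoms of norm at most $A$. The points are $\Delta$-separated and have norm at most $C(L+1/\kappa_0)$. Conditions 2 and 3 of Definition 1 hold. If $r=0$, all atoms can be taken to be $\pm A$.*

*Proof.* **One block.** Consider a ramp $R(t)=P(T+S'<t)$ with direction $u$. Choose $y\perp u$ and $b\ge6$. For each value $t$ of $T$, place a *left* point at $y+(2t-b)u$. For each value $s$ of $S'$, place a *right* point at $y+(2s+b)u$.

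The $u$-coordinates are at most $-2$ on the left and at least $2$ on the right. So the order of distances within each side is the same for all $x\in B_1$. The right point $s$ is nearer to $x$ than the left point $t$ exactly when $t+s<u\cdot x$.

Fix $\pi_0\in(0,1)$. On each side, list the probabilities $w_1,w_2,\dots$ of the corresponding values, starting from the nearest point, and set

$$v_i=\frac{\pi_0w_i}{1-\pi_0\sum_{j<i}w_j}.$$

Then point $i$ is the nearest retained point on its side with probability $\pi_0w_i$. No point on that side is retained with probability $1-\pi_0$.

Give the left points the atom $-\vartheta$ and the right points the atom $\vartheta$. Consider the atom of the nearest retained point of the block, counted as zero if there is none. The two outcomes in which exactly one side retains a point cancel in expectation. So the expected atom is

$$\pi_0^2\{2R(u\cdot x)-1\}\vartheta. \tag{S.7}$$

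The block retains no point with probability $(1-\pi_0)^2$.

**Separating the blocks.** Put $D=(\|y\|^2+b^2)^{1/2}$. Every point of the block has norm within $4$ of $D$, so its distance from any $x\in B_1$ is within $5$ of $D$. We give block $l$ the radius $D_l=18/\kappa_0+11l$. All $x\in B_1$ then meet the blocks in the order $1,\dots,L$.

In the spatial case take $y=0$ and $b=D_l$. In the spatio-temporal case take $b=6$, and let $y$ point opposite to the projection of $e_d$ on $u_l^\perp$. Then $t(y)=-\|y\|\kappa(u_l)\le-12$, so every point of the block has time at most $-2$.

Finally, place one point at $-D_{L+1}e_d$ with $v=1$. The assertions about separation and norms follow.

**Choosing the weights.** In block $l$ take $\vartheta=Ac_l/\|c_l\|$, and in place of $\pi_0$ take

$$
\pi_l=\Big(\frac{\|c_l\|}{2A\varpi_l}\Big)^{1/2},\qquad \varpi_l=\prod_{h<l}(1-\pi_h)^2.
$$

If $\varpi_h\ge1/2$ for all $h\le l$, then $\sum_{h\le l}\pi_h\le\sum_h(\|c_h\|/A)^{1/2}\le1/4$. This gives $\varpi_{l+1}\ge1/2$. By induction all the $\pi_l$ are admissible and $\varpi_{L+1}\ge1/2$.

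By (S.7) and the linearity of $K$ in $\theta$, block $l$ contributes $K(x,c_l)\{R_l(u_l\cdot x)-1/2\}$ to the field. Give the last point the atom

$$\theta_*=\varpi_{L+1}^{-1}\Big(c_0+\tfrac12\sum_{l\ge1}c_l\Big),$$

whose norm is at most $A$. The field is then $S$.

If $r=0$, give that point instead the atom $A$ and $v=(1+\theta_*/A)/2$. Add a point at $-D_{L+2}e_d$ with atom $-A$ and $v=1$. The field is unchanged. ∎

### S-1.4 Completion of the proof

Fix $J$ and put $b=\beta/(r+1)$, so that $b\le2d$. For $j\le J$, apply Lemma 10 to each $\psi_{jk}$ of Lemma 9, with

$$\omega=2^j,\qquad\eta=\eta_j=2^{-(J-j)b},$$

using independent shifts. Let $S(x)=\sum_{j\le J}\sum_k\Psi_{jk}(u_{jk}\cdot x)$.

The errors $\Psi_{jk}-\psi_{jk}$ are independent and centred. Also $\int_{B_1}h(u\cdot x)^2dx\le C\|h\|^2$ for every $h\in L^2(\mathbb R)$. By (S.1),

$$
E\Big\|S-\sum_{j\le J}\sum_k\psi_{jk}(u_{jk}\cdot x)\Big\|_2^2
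\le C\sum_{j\le J}4^{-(J-j)\beta}\sum_k\|\psi_{jk}\|^2\le C4^{-J\beta}\|g\|_{H^\beta}^2.
$$

With (S.2), this shows that some realization satisfies $\|g-S\|_2\le C2^{-J\beta}\|g\|_{H^\beta}$. Fix it. It has the form required by Lemma 11, after zero terms are dropped.

Because $b\le2d$, the total size of the ramps is at most

$$
C\sum_{j\le J}2^{j(d-1)}\big\{2^j2^{(J-j)b/3}+2^{j/2}2^{(J-j)b/2}\big\}
\le C2^{Jd}\sum_{j\le J}\big\{2^{-(J-j)d/3}+2^{-j/2}\big\}\le C2^{Jd}.
$$

Their spacing is at least $c2^{-J(b+1)}\ge c2^{-3Jd}$. Also $L+1/\kappa_0\le C(2^{J(d-1)}+J)$. By Hölder's inequality and (S.1),

$$
\begin{aligned}
\sum_{l\ge0}\|c_l\|^{1/2}&\le C\sum_{j\le J}2^{j(r+1)/2}M_j^{3/4}\Big(\sum_k\|\psi_{jk}\|^2\Big)^{1/4}\\
&\le C\|g\|_{H^\beta}^{1/2}\sum_{j\le J}2^{j(\beta_*-\beta)/2}.
\end{aligned} \tag{S.8}
$$

Choose $J$ with $2^{Jd}\asymp N$, so that the total size is at most $N-2$. Lemma 11 now gives the theorem. ∎

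## S-2 Proof of Theorem 3

The weights of a configuration with at most $N$ points are locally constant off a family of at most $\binom N2+N\le N^2$ hyperplanes. These are the bisectors and the planes $t(x)=t(z_i)$. The weights are nonnegative and sum to at most one. So (B$_r$) gives $\eta>0$, independent of the configuration, such that $|\partial_e^{r+1}(f_0-F)|\ge\eta$ on $Q$ off these hyperplanes. They cut almost every segment of $Q$ parallel to $e$ into at most $N^2+1$ intervals.

Suppose $|h^{(r+1)}|\ge\eta$ on an interval, and that the set $\{|h|\le s\}$ in it has length greater than $(r+1)a$. This set then contains $r+2$ points at mutual distances at least $a$. The divided difference of $h$ at these points has absolute value at most $(r+2)s/a^{r+1}$. By the mean value theorem for divided differences, it also has absolute value at least $\eta/(r+1)!$. Hence $\{|h|\le s\}$ has length at most $C(s/\eta)^{1/(r+1)}$.

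By Fubini's theorem, the set $\{x\in Q:|f_0-F|\le s\}$ has volume at most $CN^2s^{1/(r+1)}$. For $s=c'N^{-2(r+1)}$ with $c'$ small, this is at most half the volume of $Q$. The result follows. ∎

## S-3 Proof of Theorem 5

**Truncation.** Condition on $(\alpha,\lambda)$. The bounds below are uniform over the rectangle in (A3). Put $k=\lfloor N/2\rfloor$, and call an event *negligible* if its probability is at most $e^{-ck\log k}$ for large $k$.

In the spatial case put $P=P'=\mathbb R^d$. In the spatio-temporal case put $P=\{t\le-1\}$ and $P'=\{t\le1\}$. Thus $P\subseteq U(x)\subseteq P'$ for $x\in W$. Let $Z$ be the $k$th smallest norm among the points of $\Phi\cap P$, and put

$$E=P\cap B_Z,\qquad E'=P'\cap B_{Z+2}.$$

Let $F$ be the field of the marked points in $E'$.

The variable $\Gamma=\lambda|E|$ has the $Gamma(k,1)$ law, so $\{\Gamma>k^{1+1/d}\}$ is negligible. Given $Z$, the number of points in $E'\setminus E$ is Poisson. Its mean is at most

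$$C\lambda(1+Z)^{d-1}\le C\lambda(1+|E|)^{1-1/d}\le C(1+\Gamma)^{1-1/d}.$$

When $\Gamma\le k^{1+1/d}$, this mean is at most $Ck^{1-1/d^2}$. The count then exceeds $k$ with probability at most $(Ck^{-1/d^2})^k$. So, off a negligible event, $E'$ contains at most $2k\le N$ points.

Let $Y=\prod_{z_i\in E}(1-V_i)$. Then $-\alpha\log Y$ has the $Gamma(k,1)$ law, and

$$\Pi(Y>e^{-\sqrt k})\le(\bar\alpha\sqrt k)^k/k!,$$

which is negligible.

Fix $x\in W$. All points of $E$ are relevant and within distance $Z+1$ of $x$. All relevant points outside $E'$ are farther away than $Z+1$. Hence $f$ and $F$ give identical weights to the points within distance $Z+1$, and each gives total weight at most $Y$ to the other points. By (A1),

$$\|f-F\|_{L^1(W)}\le CY\sum_iw_i(1+\|\theta_i\|),$$

where $w_i\ge0$, $\sum_iw_i\le1$, and the $w_i$ depend only on the locations and the $V_j$.

By convexity, $E\exp(\sum_iw_i\|\theta_i\|/\tau)\le Ee^{\|\theta_1\|/\tau}<\infty$. So, off a negligible event, $\sum_iw_i\|\theta_i\|\le\tau k^2$, and each of the at most $2k$ atoms in $E'$ has norm at most $\tau k^2$. By (A2), $\tau\le k^C$ off a negligible event. On what remains, $F\in\mathcal F_N$ and

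$$\rho(f,F)^2\le\|f-F\|_{L^1(W)}\le k^Ce^{-\sqrt k}\le e^{-2N^{1/3}}.$$

This proves (5.1).

**Covering.** By adding points with $v=0$, we may assume that every configuration has exactly $N$ points. Let $\eta=N^{-s'}$, with $s'$ large. Cover $W$ by at most $C\eta^{-d}$ cubes of side $\eta$, with centres $x_l$. Consider the polynomials

$$\|x_l-z_i\|^2-\|x_l-z_j\|^2,\qquad t(z_i)-t(x_l)$$

in the $dN$ coordinates of the points.

We use the following form of Warren's (1968) bound; see Matoušek (2002, Theorem 6.2.1). If $m\ge k\ge2$, then $m$ polynomials of degree at most $D$ in $k$ variables realize at most $(50Dm/k)^k$ patterns of signs in $\{-,0,+\}$. Here this gives at most $N^{CN}$ patterns.

Group the configurations by their sign pattern and by the cell of an $\eta$-grid that contains $(v_i,\theta_i)_{i\le N}$. There are at most $N^{CN}$ groups.

Take two configurations in one group. They have the same relevant points and the same ordering on every cube that meets none of their at most $2N^2$ hyperplanes. On such cubes their fields differ by at most $CN^{C_1+2}\eta$. The other cubes have total volume at most $CN^2\eta$. So each group has $\rho$-diameter at most $C(N^{C_1+2}\eta+N\sqrt\eta)$, which is below $N^{-s}$ when $s'$ is large. ∎

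## S-4 Proof of Theorem 6

We first show that the prior gives enough mass to regular configurations.

**Lemma 12.** *Let $K$ satisfy (A1). Let $F$ be the field of an $N$-regular configuration whose atoms have norm at most $A$, where $A\ge1$. Suppose $A^\gamma\le C_2N$ if $\gamma<\infty$, and $A\le C_2$ if $\gamma=\infty$. Then, for every $s>0$ and all large $N$,*

$$\Pi(\|f-F\|_2\le N^{-s})\ge e^{-CN\log N},$$

*where $C$ depends on $s$, $C_0$, $C_2$ and the prior, but not on the configuration.*

*Proof.* Put $D=C_0(N^{1-1/d}+\log N)$. We first restrict the hyperparameters.

If $d\le2$, restrict $(\alpha,\lambda)$ to a fixed compact subset of $(0,\infty)^2$ with positive prior mass. If $d\ge3$, restrict to $\alpha\ge\alpha_1$ and $D^{-d}/2\le\lambda\le D^{-d}$. If $\tau$ is random, restrict it to $[A,2A]$. By (A2) and (A3), these restrictions together have mass at least $e^{-CN}$.

Under them, $\alpha$ is bounded away from zero and infinity, $\lambda D^d\le CN$, $\lambda\ge N^{-C}$ and $\tau\le N^C$. The density of $G_0$ is at least $N^{-C}$ on the ball of radius $A+1$. Condition on such hyperparameters.

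Let $\eta=N^{-s'}$ with $s'>5$. Let $\Omega$ be the event that $\Phi\cap B_{D+3}$ consists of exactly one point within $\eta$ of each $z_i$, with marks within $\eta$ of $v_i$ and $\theta_i$. A subinterval of $[0,1]$ of length $\eta$ has $Beta(1,\alpha)$ probability at least $\min(\alpha\eta,\eta^\alpha)$. Therefore

$$\Pi(\Omega\mid\alpha,\lambda,\tau)\ge e^{-\lambda|B_{D+3}|}N^{-CN}\ge e^{-CN\log N}.$$

On $\Omega$, these points are relevant for every $x\in W$ and precede all other points. Hence $f=\tilde F+Yf^{\mathrm{out}}$. Here $\tilde F$ is their field, $f^{\mathrm{out}}$ is the field of the points outside $B_{D+3}$, and $Y$ is the product of their factors $1-V_i$. Since some $v_i$ equals one, $Y\le\eta$.

The field $f^{\mathrm{out}}$ is conditionally independent of $\Omega$. Jensen's inequality gives $E\|f^{\mathrm{out}}\|_2^2\le C(1+\tau^2)$. So $\|f^{\mathrm{out}}\|_2\le N^C$ with conditional probability at least $1/2$.

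The perturbation can reverse the order of $z_i$ and $z_j$ at $x$ only if $\big|\|x-z_i\|-\|x-z_j\|\big|\le2\eta$. In $W$, this confines $x$ to a slab of width at most $CD\eta N^4$. The slabs cover a volume of at most $CN^7\eta$. Off the slabs $|\tilde F-F|\le CN^2A\eta$, and everywhere $|\tilde F-F|\le CA$. Thus $\|f-F\|_2\le N^{C'}\sqrt\eta$, with $C'$ independent of $s'$. Taking $s'$ large completes the proof. ∎

For part (a), apply Theorem 2 with $N\asymp\varepsilon^{-d/\beta}$, chosen so that $\|f_0-F\|_2\le\varepsilon/2$. The condition $\beta>\beta_*-d/\gamma$ gives $a_N^\gamma\le CN$ when $\gamma<\infty$, and $a_N=1$ when $\gamma=\infty$. Lemma 12 with $s=\beta/d+1$ gives (6.1).

For part (b), take $N=\lfloor c'\varepsilon^{-1/(2r+2)}\rfloor$. Choose $c'$ so small that Theorem 3 gives $\rho(f_0,\mathcal F_N)\ge2\varepsilon$. If $\rho(f,f_0)\le\varepsilon$, then $\rho(f,\mathcal F_N)\ge\varepsilon>e^{-N^{1/3}}$ for small $\varepsilon$. Now (5.1) gives (6.2). ∎

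## S-5 Proof of Theorem 7

The proof uses only (6.1), (6.2) and Theorem 5. Put $\varepsilon_n=(\log n/n)^{\beta/(2\beta+d)}$, so that $n\varepsilon_n^2=\varepsilon_n^{-d/\beta}\log n$. We may assume $M_n\le\log n$.

**The denominator.** Let $\Lambda_n$ be the likelihood ratio of $(f,\sigma)$ to $(f_0,\sigma_0)$, and let $E_0$ be expectation under the truth. Put

$$\mathcal B_n=\{\|f-f_0\|_2\le\varepsilon_n,\ |\sigma-\sigma_0|\le\varepsilon_n\}.$$

By (6.1) and (A4), $\Pi(\mathcal B_n)\ge e^{-Cn\varepsilon_n^2}$. On $\mathcal B_n$, the Kullback–Leibler divergence per observation is at most $C\varepsilon_n^2$. Since $E_0(\log\Lambda_n)_+\le E_0\Lambda_n=1$, we have $E_0(\log\Lambda_n)_-\le Cn\varepsilon_n^2+1$ there. By Jensen's inequality,

$$
\log\int\Lambda_n\,d\Pi\ge\log\Pi(\mathcal B_n)-\int(\log\Lambda_n)_-\,d\Pi(\cdot\mid\mathcal B_n).
$$

Markov's inequality now shows that, for every $L_n\to\infty$, with probability tending to one,

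$$\int\Lambda_n\,d\Pi\ge e^{-L_nn\varepsilon_n^2}. \tag{S.9}$$

We also have $E_0\int_{\mathcal A}\Lambda_n\,d\Pi=\Pi(\mathcal A)$ for every set $\mathcal A$. Consequently,

$$
\frac{-\log\Pi(\mathcal A_n)}{n\varepsilon_n^2}\to\infty\quad\text{implies}\quad\Pi_n(\mathcal A_n)\to0. \tag{S.10}
$$

**Part (a).** Put $N=\lceil M_n\varepsilon_n^{-d/\beta}\rceil$, so that $N\log N\asymp M_nn\varepsilon_n^2$. By (5.1) and (S.10), the posterior concentrates on

$$\mathcal S_n=\{\rho(f,\mathcal F_N)\le e^{-N^{1/3}}\}.$$

The Hellinger affinity of $N(a,\sigma^2)$ and $N(\tilde a,\tilde\sigma^2)$ is

$$
\Big(\frac{2\sigma\tilde\sigma}{\sigma^2+\tilde\sigma^2}\Big)^{1/2}\exp\Big\{-\frac{(a-\tilde a)^2}{4(\sigma^2+\tilde\sigma^2)}\Big\}.
$$

So the Hellinger distance $h$ between the laws of one observation satisfies

$$c\,\rho(f,\tilde f)\le h\le C\{\rho(f,\tilde f)+|\sigma-\tilde\sigma|\}.$$

By Theorem 5, the set $\mathcal S_n\cap\{\rho(f,f_0)>M_n\varepsilon_n\}$ is covered by $\exp(CM_nn\varepsilon_n^2)$ Hellinger balls of radius $\varepsilon_n$. Their centres can be taken in the set, and so are at Hellinger distance at least $cM_n\varepsilon_n$ from the truth.

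We use the Le Cam–Birgé tests (Ghosal et al., 2000, Section 7). A law can be tested against a Hellinger ball of radius $a/2$, whose centre is at distance $a$ from it, with both error probabilities at most $e^{-cna^2}$.

Let $\varphi_n$ be the maximum of these tests over the covering. Then

$$E_0\varphi_n\le\exp\{(CM_n-cM_n^2)n\varepsilon_n^2\}\to0,$$

and

$$
E_0\Big[(1-\varphi_n)\int_{\mathcal S_n\cap\{\rho(f,f_0)>M_n\varepsilon_n\}}\Lambda_n\,d\Pi\Big]\le e^{-cM_n^2n\varepsilon_n^2}.
$$

Combining these bounds with (S.9), for $L_n=M_n$, proves (a).

**Part (b).** Take $\beta=\bar\beta$. Since $\bar\beta>\beta_*$, part (a) and (S.10) apply for every $\gamma$, and (a) gives the upper bound. Since $\bar\beta>r+1+d/2$, Sobolev embedding gives $f_0\in C^{r+1}$, so (B$_r$) holds. By (6.2),

$$\Pi(\rho(f,f_0)\le\varepsilon_n/M_n)\le\exp\{-cM_n^{1/(2r+2)}n\varepsilon_n^2\}.$$

Now (S.10) gives the lower bound. ∎

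## S-6 Proof of Theorem 8

It suffices to prove (6.1). The argument of Section S-5 then applies, with (6.2) supplied by (B$_0$).

For an integer $m$, put $t_i=-1+i/m$ for $0\le i\le2m$. Suppose $\psi(1)>\psi(-1)$; otherwise no ramp is needed for $\psi$. Let $T=t_i$ with probability proportional to $\psi(t_{i+1})-\psi(t_i)$, for $i<2m$. Let $S'$ be uniform on $\{l/m^2:0\le l<m\}$. Let $R$ be the resulting ramp, which has size at most $3m$ and spacing at least $m^{-2}$.

On $[-1,1]$, the function

$$\psi(-1)+\{\psi(1)-\psi(-1)\}R$$

is within $Cm^{-2}$ of the piecewise linear interpolant of $\psi$ at the $t_i$. It is therefore within $Cm^{-2}$ of $\psi$.

Take $m=\lfloor N/8\rfloor$. Add this function, in direction $e_1$, to the approximation of $g$ constructed in Section S-1.4 with $r=0$ and total ramp size at most $N/2$. Since $\beta\le2d$, the sum $S$ satisfies

$$\|\psi(e_1\cdot x)+g-S\|_2\le CN^{-\beta/d}.$$

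Because $\beta>(3d-1)/2$, the bound (S.8) shows that the square roots of the absolute coefficients of $S$ sum to at most $Cc_0^{1/2}$, where $C$ depends only on $d$ and $\beta$. Choose $c_0$ so that this is at most $1/4$. Lemma 11 then applies with $A=1$. It represents $S$ by an $N$-regular configuration with atoms $\pm1$, whose weights sum to one.

Replace the atoms $\pm1$ by $\theta^\pm$. Under the kernel $K$, the new configuration has field $\bar K+\tilde KS$, which is within $CN^{-\beta/d}$ of $f_0$ in $L^2(W)$. Its atoms are bounded, so Lemma 12 gives (6.1). ∎
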